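# Large uniqueness domains for the bi-invariant mean on simply connected Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bi-invariant mean of a probability measure $\mu$ on a Lie group is a zero of the map $f(x)=\int\log(x^{-1}a)\,\mathrm d\mu(a)$ from the group to its Lie algebra. On every finite-dimensional simply connected Lie group we construct an explicit open set $\Omega$ in which any two points are joined by exactly one translated segment of a one-parameter subgroup. With the logarithm defined by these segments, every compactly supported probability measure on $\Omega$ has exactly one mean in $\Omega$. The mean is a nondegenerate zero, and Newton's method with continuation in the weights converges to it quadratically. No bi-invariant metric is needed. If the Lie algebra is reductive, or is that of a real linear algebraic group, then $\Omega$ can be chosen maximal: the logarithm extends continuously to no larger connected open set.

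**Key words:** Newton's method, Lie group, Bi-invariant mean, Uniqueness domain, Maximum principle

## INTRODUCTION

Many computations on a Lie group $G$ come down to an equation $f(x)=0$, where $f$ takes values in the Lie algebra $\mathfrak g$. Owren and Welfert (2000) proved local quadratic convergence for a Newton iteration that moves along one-parameter subgroups. Wang and Li (2007) gave a Kantorovich theorem for this iteration. It produces a nearby zero when the initial residual is small, and for Abelian groups they also obtained a uniqueness ball around the initial point. The question behind such theorems is how large the region really is in which a zero exists, is unique and can be computed. Lipschitz constants give only a local answer.

We take up this question for an equation that every Lie group carries:

$$f(x)=\sum_i\lambda_i\log(x^{-1}a_i)=0,\qquad \lambda_i\ge0,\quad\sum_i\lambda_i=1.\tag{1}$$

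Its solution is the *bi-invariant mean* of the points $a_i$. On a vector group it is the arithmetic mean, so the difficulty lies in the non-Abelian case. If $G$ has a bi-invariant Riemannian metric, Eq.(1) describes a Riemannian centre of mass. Explicit uniqueness balls are then known (Karcher, 1977; Kendall, 1990; Afsari, 2011), and Groisser (2004) treated the problem by Newton's method.

Most noncompact groups have no such metric, and the variational arguments are then unavailable. Buser and Karcher (1981) proved existence and uniqueness for sufficiently concentrated data, and globally on simply connected nilpotent groups; see also (Clausel *et al.*, 2023). Pennec and Arsigny (2013) developed the local theory, treated certain triangular groups globally, and reduced the case of rigid motions to that of rotations. The recent results of Hanik and von Tycowicz (2026) on bi-invariant regression also rest on a local contraction argument. For complex matrices, means of positive definite matrices have been continued holomorphically to operator half-planes (Drury, 2015; Pálfia, 2020). We know of no earlier result in the large for general Lie groups.

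This paper gives such a result for all simply connected Lie groups. We define an open set $\Omega$ by requiring certain matrix coefficients to avoid the negative real axis. The logarithm is well defined on $\Omega\times\Omega$ (Proposition 1), and every compactly supported probability measure on $\Omega$ has a unique mean there (Theorem 1). The second fact is not a formal consequence of the first, since unique geodesics do not in general give unique barycentres (Kendall, 1992).

For reductive or algebraic $\mathfrak g$, a suitable choice of $\Omega$ has a polar description and cannot be enlarged (Theorem 2). For the affine group it consists of all maps whose linear part has a positive definite symmetric part. It also follows that Cartan's centre of mass on a symmetric space of noncompact type extends holomorphically to the crown domain of Akhiezer and Gindikin (1990). Finally, Newton's method with continuation finds the mean from any initial point of $\Omega$ (Theorem 3); the number of continuation steps is not made explicit.

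The main tool is a maximum principle for Jacobi fields in a weighted norm. Finsler estimates of Jacobi fields on compact groups go back to Grove *et al.* (1974). In the simplest case our weight is the cosine used by Jäger and Kaul (1979). The device of extending a geodesic to a complex strip is familiar from complex interpolation and from (Lempert and Szőke, 1991). Lemma 4 is a case of a known convexity theorem and is credited where it appears.

## NOTIONS AND PRELIMINARIES

The Lie theory used below can be found in (Varadarajan, 1984). Throughout, $G$ is a finite-dimensional, connected and simply connected real Lie group. An inner product on $\mathfrak g$ gives a complete left-invariant distance $d$. For a map $f$ into $\mathfrak g$, write

$$\mathrm df_x(u)=\frac{\mathrm d}{\mathrm dt}f(x\exp(tu))\Big|_{t=0}.$$

A *geodesic* always means a curve $t\mapsto x\exp(tu)$. It need not be a geodesic of $d$. Left and right translations, automorphisms and inversion take geodesics to geodesics.

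Put $\psi(z)=z/(1-e^{-z})$. The exponential map is a local diffeomorphism at $u$ exactly when $\operatorname{ad}u$ has no eigenvalue in $2\pi i\mathbb Z\setminus\{0\}$. We then call $u$ *regular*. For regular $u$, the local solution of $\exp u(\varepsilon)=\exp(\varepsilon v)\exp u$ with $u(0)=u$ satisfies

$$u'(0)=\psi(-\operatorname{ad}u)v.\tag{2}$$

Several proofs use the following induction on $\dim G$.

If $\mathfrak g$ is reductive, then $G$ is the product of a semisimple group and a vector group, and $\mathfrak g_{\mathbb C}$ is a direct sum of irreducible $\mathfrak g$-modules.

Otherwise, let $\mathfrak r$ be the radical and let $\mathfrak a$ be the last nonzero term of the derived series of $[\mathfrak g,\mathfrak r]$. This Abelian ideal acts as zero in every finite-dimensional irreducible representation. The subgroup $\exp\mathfrak a$ is a closed normal vector group, and $\bar G=G/\exp\mathfrak a$ is simply connected. Images in the quotient are marked by a bar. Since $\operatorname{ad}u|_{\mathfrak a}$ depends only on $\bar u$, integrating Eq.(2) gives

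$$\exp\big(u+\psi(-\operatorname{ad}u)b\big)=\exp(b)\exp(u)\qquad(u\text{ regular},\ b\in\mathfrak a).\tag{3}$$

**Definition 1** A *test family* is a finite set $\mathcal F$ of finite-dimensional irreducible complex representations $(\rho,V)$ of $G$, each with a Hermitian inner product, that contains a copy of every composition factor of the adjoint representation on $\mathfrak g_{\mathbb C}$.

Fix a test family. The inner products are arbitrary, are linear in the first variable, and have norms $|\cdot|$. Adjoints are denoted by $\dagger$, and $\rho$ also denotes the derived representation.

For $\rho\in\mathcal F$, the complex span $\mathfrak h$ of the operators $\rho(u)^\dagger$, $u\in\mathfrak g$, is a Lie algebra acting irreducibly on $V$. Let $\mathcal C$ be its cone of highest weight vectors, that is, the nonzero vectors whose line is stable under some Borel subalgebra of $\mathfrak h$. If $\dim V=1$, then $\mathcal C=V\setminus\{0\}$. The cone spans $V$, is invariant under $e^Z$ for all $Z\in\mathfrak h$, and meets the unit sphere in a compact set.

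The function $\operatorname{Re}\sqrt z=\sqrt{(|z|+\operatorname{Re}z)/2}$ is continuous on $\mathbb C$. It vanishes on $(-\infty,0]$ and is positive and harmonic elsewhere. Set

$$w(x,\xi)=\operatorname{Re}\sqrt{\langle\rho(x^{-1})\xi,\xi\rangle},\qquad x\in G,\ \xi\in\mathcal C.$$

The dependence of $V$, $\mathcal C$ and $w$ on $\rho$ is suppressed.

**Definition 2** The domain $\Omega$ is the connected component of the identity $e$ in the open set

$$\{x\in G:\ w(x,\xi)>0\text{ for all }\rho\in\mathcal F\text{ and }\xi\in\mathcal C\}.$$

For $x\in\Omega$, define a norm on each $V$ and a continuous function $\Phi$ by

$$\|v\|_x=\max_{\xi\in\mathcal C}\frac{|\langle v,\xi\rangle|}{w(x,\xi)},\qquad
\Phi(x)=\max_{\rho\in\mathcal F}\max_{\xi\in\mathcal C}\frac{\max\{|\xi|,|\rho(x^{-1})^\dagger\xi|\}}{w(x,\xi)}.$$

For $M\ge1$ put $\Omega_M=\{x\in\Omega:\Phi(x)\le M\}$.

Every compact subset of $\Omega$ lies in some $\Omega_M$. Note also that

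$$\Phi(x)=\max_{\rho\in\mathcal F}\max_{|v|=1}\max\{\|v\|_x,\ \|\rho(x^{-1})v\|_x\}.\tag{4}$$

Both $\Phi(x)$ and $\|v\|_x^2$ are maxima of compact families of smooth functions. Along a $C^1$ curve such a maximum has a right derivative, equal to the largest derivative among the members that attain the maximum (Danskin, 1967). At a given point, this right derivative is therefore a convex function of the velocity.

**Lemma 1** The set $\Omega_M$ is closed in $G$, and

$$|\xi|/M\le w(x,\xi)\le M|\xi|\qquad(x\in\Omega_M,\ \xi\in\mathcal C).\tag{5}$$

On $\Omega_M$ the operators $\rho(x)^{\pm1}$ are uniformly bounded, and the norms $\|\cdot\|_x$ are uniformly equivalent to $|\cdot|$.

**Proof** Let $\eta=\rho(x^{-1})^\dagger\xi$ and $w=w(x,\xi)$. Then $w^2\le|\xi||\eta|$, while $|\xi|\le Mw$ and $|\eta|\le Mw$. Hence $w\le M|\xi|$ and $w\le M|\eta|$. This gives Eq.(5) and $M^{-2}|\xi|\le|\eta|\le M^2|\xi|$. The map $\xi\mapsto\eta$ is a bijection of $\mathcal C$, and $\mathcal C$ contains a basis of $V$. The assertions about operators and norms follow.

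A limit point of $\Omega_M$ satisfies Eq.(5), so it lies in the open set of Definition 2. Being in the closure of the component $\Omega$, it lies in $\Omega$, and hence in $\Omega_M$. ∎

## A MAXIMUM PRINCIPLE

In the left trivialization, Jacobi fields along $x\exp(tu)$ satisfy $j''+[u,j']=0$. The next lemma treats this equation in each representation of the test family.

**Lemma 2** Suppose that $\gamma(t)=x\exp(tu)$ lies in $\Omega$ for $0\le t\le1$. Let $\rho\in\mathcal F$ and $U=\rho(u)$, and let $j:[0,1]\to V$ satisfy

$$j''+Uj'=0.\tag{6}$$

Then the following statements hold for $0\le t\le1$.

(1) Every eigenvalue $\lambda$ of $U$ has $|\operatorname{Im}\lambda|<2\pi$. Consequently the same holds for $\operatorname{ad}u$, and $u$ is regular.

(2) $\|j(t)\|_{\gamma(t)}\le\max\{\|j(0)\|_{\gamma(0)},\|j(1)\|_{\gamma(1)}\}$.

(3) If $\gamma(0),\gamma(1)\in\Omega_M$, then $\gamma(t)\in\Omega_M$ and $\|U\|\le C_M$.

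(4) If $\gamma(0),\gamma(1)\in\Omega_M$ and $j(1)=0$, then $\|j(t)\|_{\gamma(t)}\le(1-\kappa t)\|j(0)\|_{\gamma(0)}$.

The constants $C_M$ and $\kappa>0$ depend only on $M$ and $\mathcal F$.

**Proof** Choose $\varepsilon>0$ with $\gamma([-\varepsilon,1+\varepsilon])\subset\Omega$. Fix $\xi\in\mathcal C$. For $\zeta=t+is$ put

$$\xi_\zeta=e^{\zeta U^\dagger/2}\xi\in\mathcal C,\qquad W(\zeta)=w(\gamma(t),\xi_\zeta),\qquad F(\zeta)=\langle j(t),\xi_\zeta\rangle.$$

We first show that $W$ and $F$ are harmonic. Since $\bar\zeta/2-t=-\zeta/2$,

$$\langle\rho(\gamma(t)^{-1})\xi_\zeta,\xi_\zeta\rangle
=\big\langle e^{-\zeta U/2}\rho(x^{-1})e^{\zeta U^\dagger/2}\xi,\ \xi\big\rangle.\tag{7}$$

The right side is holomorphic in $\zeta$. The left side avoids $(-\infty,0]$ for $-\varepsilon\le t\le1+\varepsilon$. Thus $W$ is positive and harmonic on that strip. Moreover $F(\zeta)=\langle e^{\bar\zeta U/2}j(t),\xi\rangle$, so

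$$4\,\partial_\zeta\partial_{\bar\zeta}F=\big\langle e^{\bar\zeta U/2}(j''+Uj'),\xi\big\rangle=0.$$

(1) Let $\omega=\pi/(1+2\varepsilon)<\pi$. The map $\zeta\mapsto e^{-i\omega(\zeta-1/2)}$ takes the strip $-\varepsilon<t<1+\varepsilon$ onto the right half-plane. Harnack's inequality there gives $W(\zeta)=O(e^{\omega|s|})$ for $0\le t\le1$. By Eq.(5) on the compact set $\gamma([0,1])$,

$$|\xi_\zeta|=O(e^{\omega|s|}),\qquad0\le t\le1.\tag{8}$$

As $\mathcal C$ spans $V$, we get $\|e^{isU^\dagger/2}\|=O(e^{\omega|s|})$. Hence $|\operatorname{Im}\lambda|\le2\omega<2\pi$. Each eigenvalue of $\operatorname{ad}u$ occurs in a composition factor, so it obeys the same bound.

(2) Let $m$ be the maximum on the right side. The function $|F|-mW$ is subharmonic and is nonpositive on the lines $t=0$ and $t=1$. By Eq.(8) it is bounded above by a multiple of $e^{\omega|s|}$. Since $\omega<\pi$, the Phragmén–Lindelöf principle gives $|F|\le mW$ on the whole strip $0\le t\le1$. Take $s=0$, and note that $\xi_t$ runs through $\mathcal C$ when $\xi$ does.

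(3) For fixed $v$, both $j(t)=v$ and $j(t)=\rho(\gamma(t)^{-1})v$ solve Eq.(6). Part (2) and Eq.(4) therefore give $\gamma(t)\in\Omega_M$.

By Lemma 1, the operator $e^{U/4}=\rho(x^{-1}\gamma(1/4))$ and its inverse are uniformly bounded. By (1), its spectrum lies in the right half-plane and its principal logarithm is $U/4$. The principal logarithm is continuous on the compact set of operators having these norm bounds and spectrum in the closed right half-plane. This bounds $U$.

(4) We may assume $\|j(0)\|_{\gamma(0)}=1$ and $|\xi|=1$. By the proof of (2), $W-|F|$ is nonnegative and superharmonic. For $t=1$ and $|s|\le1$ we have $F=0$, and Eq.(5) gives $W\ge c:=e^{-C_M}/M$. The minimum principle on $[0,1]\times[-1,1]$ yields

$$W(\zeta)-|F(\zeta)|\ge c\,\frac{\sinh(\pi t/2)}{\sinh(\pi/2)}\cos\frac{\pi s}{2}.$$

At $s=0$ the right side is at least $ct/2$, while $W(t)\le1/c$ by Eq.(5). Thus $|F(t)|\le(1-c^2t/2)W(t)$, and we may take $\kappa=c^2/2$. ∎

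**Proposition 1** For $x,y\in\Omega$ there is exactly one $u\in\mathfrak g$ such that $x\exp u=y$ and $x\exp(tu)\in\Omega$ for $0\le t\le1$. This vector, denoted by $\log_xy$, is real analytic in $(x,y)$.

**Proof** Let $E$ be the open set of pairs $(x,u)$ with $x\exp([0,1]u)\subset\Omega$. By Lemma 2(1), the analytic map

$$E\to\Omega\times\Omega,\qquad(x,u)\mapsto(x,x\exp u)$$

is a local diffeomorphism. We show by induction that it is bijective.

Let $\mathfrak g$ be reductive. Suppose that $(x_n,u_n)\in E$ and that the images converge in $\Omega\times\Omega$. By Lemma 2(3), the segments lie in one set $\Omega_M$, and $\operatorname{ad}u_n$ is bounded. The central component of $u_n$ is the difference of the vector group components of the endpoints, so it is bounded too. Hence a subsequence of $(x_n,u_n)$ converges. Its limit is in $E$ because $\Omega_M$ is closed. The map is therefore proper, and so it is a covering of the connected set $\Omega\times\Omega$.

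If $(e,u)$ lies over $(e,e)$, then $\exp(tu)$ is periodic and lies in $\Omega$ for all $t$. Applying Lemma 2(1) to all multiples of $u$ shows that $\operatorname{ad}u$ has real spectrum. Since $e^{\operatorname{ad}u}=I$, we get $\operatorname{ad}u=0$. Thus $u$ belongs to the vector factor, and $u=0$. The covering has one sheet.

If $\mathfrak g$ is not reductive, $\mathcal F$ descends to a test family of $\bar G$. Since $\exp\mathfrak a$ is connected, $\Omega$ is the full preimage of $\bar\Omega$. By induction, the coset $u+\mathfrak a$ is uniquely determined by $\bar x$ and $\bar y$. All its elements give segments in $\Omega$ and are regular. By Eq.(3), exactly one of them has exponential $x^{-1}y$. ∎

## EXISTENCE AND UNIQUENESS OF THE ZERO OF $f$

Let $\mu$ be a probability measure with compact support in $\Omega$. The precise form of Eq.(1) is

$$f(x)=f_\mu(x):=\int\log_xa\ \mathrm d\mu(a)=0,\qquad x\in\Omega.\tag{9}$$

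For $\rho\in\mathcal F$ or $\rho=\operatorname{ad}$, put

$$T_\rho(x)=\int\psi\big(\rho(\log_xa)\big)\,\mathrm d\mu(a).$$

From Eq.(2) and the identity $\psi(-z)=\psi(z)-z$ we obtain

$$\mathrm df_x=-\int\psi(-\operatorname{ad}\log_xa)\,\mathrm d\mu(a)=\operatorname{ad}f(x)-T_{\operatorname{ad}}(x).\tag{10}$$

We study the zeros of $f$ through the flow

$$x^{-1}\dot x=f(x).\tag{11}$$

**Lemma 3** Suppose that $\Omega_M$ contains $x(0)$ and the support of $\mu$. Then the solution of Eq.(11) stays in $\Omega_M$ for $t\ge0$ as long as it exists. For $\rho\in\mathcal F$, every solution of $\dot v=-T_\rho(x(t))v$ satisfies

$$\|v(t)\|_{x(t)}\le e^{-\kappa t}\|v(0)\|_{x(0)}.\tag{12}$$

**Proof** Suppose that $\Phi(x)>M$ and that $a$ is in the support of $\mu$. By Lemma 2(3), the right derivative of $\Phi$ at $x$ in the direction $\log_xa$ is nonpositive. By convexity in the velocity and Jensen's inequality, the same holds in the direction $f(x)$. Hence $\Phi(x(t))$ cannot rise above $M$.

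Now let $x\in\Omega_M$, $u=\log_xa$ and $U=\rho(u)$. The solution of Eq.(6) with $j(0)=v$ and $j'(0)=-\psi(U)v$ has $j(1)=0$. By Lemma 2(4), the right derivative of $(x,v)\mapsto\|v\|_x^2$ in the direction $(u,-\psi(U)v)$ is at most $-2\kappa\|v\|_x^2$. Jensen's inequality gives the same bound in the averaged direction $(f(x),-T_\rho(x)v)$. This proves Eq.(12). ∎

**Theorem 1** Let $G$ be simply connected, let $\Omega$ be the domain of any test family, and let $\mu$ be a probability measure with compact support in $\Omega$. Then $f$ has exactly one zero $x^*$ in $\Omega$. All eigenvalues of $\mathrm df_{x^*}$ have negative real part. Every solution of Eq.(11) starting in $\Omega$ exists for all $t\ge0$ and converges to $x^*$.

**Proof** Let $x^*$ be any zero. Lemma 3, applied to the constant solution, shows that the spectrum of each $T_\rho(x^*)$ lies in the open right half-plane. With respect to a composition series of $\mathfrak g_{\mathbb C}$, the operator $T_{\operatorname{ad}}(x^*)$ is block triangular, and each diagonal block is similar to one of these operators. By Eq.(10), the spectrum of $\mathrm df_{x^*}$ lies in the open left half-plane. Thus every zero is exponentially attracting and has an open basin.

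It now suffices to prove that every solution exists for all $t\ge0$ and converges in $\Omega$. Its limit is then a zero, so the basins partition the connected set $\Omega$, and there is exactly one basin. We argue by induction.

Let $\mathfrak g$ be reductive, and choose $M$ as in Lemma 3. By Eq.(10), $v(t)=f(x(t))$ satisfies

$$\dot v=\mathrm df_x(v)=-T_{\operatorname{ad}}(x)v.$$

Apply Eq.(12) to the components of $v$ in the irreducible summands of $\mathfrak g_{\mathbb C}$. With Lemma 1 this gives $\|f(x(t))\|\le Ce^{-\kappa t}$. The trajectory has finite length and stays in the closed set $\Omega_M$. Since $d$ is complete, it exists for all $t\ge0$ and converges in $\Omega_M$.

Suppose that $\mathfrak g$ is not reductive. The image of $\mu$ on $\bar G$ defines a map $\bar f$, with $\bar f(\bar x)=f(x)+\mathfrak a$. By induction, the solution $\bar x(t)$ of the quotient flow converges exponentially to a zero $\bar x^*$. Lift $\bar f(\bar x(t))$ to $\eta(t)\in\mathfrak g$ by a fixed linear section, and solve

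$$y^{-1}\dot y=\eta,\qquad y(0)=x(0).$$

Then $y(t)$ lies over $\bar x(t)$. Since $\eta$ decays exponentially, $y(t)$ converges to a point $y^*\in\Omega$ over $\bar x^*$.

By Eqs.(3) and (10), $f$ is affine on each fibre:

$$f(y\exp b)=f(y)+\mathrm df_y(b),\qquad b\in\mathfrak a.\tag{13}$$

For $x=y\exp b$ we also have $x^{-1}\dot x=\eta+[\eta,b]+\dot b$. Thus Eq.(11) becomes the following linear equation in $\mathfrak a$:

$$\dot b=(\mathrm df_y-\operatorname{ad}\eta)\,b+f(y)-\eta.$$

Its forcing term converges, and its coefficient converges to $\mathrm df_{y^*}|_{\mathfrak a}$. Since $f(y^*)\in\mathfrak a$, Eq.(10) shows that this limit is block triangular on $\mathfrak a_{\mathbb C}$, with diagonal blocks among the operators $-T_\rho(\bar x^*)$, up to similarity. These have spectrum in the open left half-plane, by the first paragraph applied to $\bar G$ with the same family $\mathcal F$. Therefore $b(t)$ exists for all $t\ge0$ and converges. So does $x(t)$, and its limit lies in $\Omega$. ∎

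By uniqueness and the implicit function theorem, the mean of finitely many points is real analytic in the points and weights. It is holomorphic in the points when $G$ is a complex group. Theorem 1 carries over to each translate $g\Omega h$, and the mean is translated accordingly.

For comparison with Kantorovich-type results, here is a criterion in terms of metric balls.

**Corollary 1** Let $G$ be simply connected. Give $\mathfrak g$ any inner product, and suppose that $\|[u,v]\|\le\beta\|u\|\|v\|$ for all $u,v$. There is a test family for which $x_0\Omega$ contains every $x$ with $\beta\,d(x_0,x)<\pi/2$. Hence every compactly supported probability measure on this ball has a unique mean in $x_0\Omega$.

**Proof** We may take $x_0=e$. Give the composition factors of $\mathfrak g_{\mathbb C}$ their quotient norms, so that $\|\rho(u)\|\le\beta\|u\|$. Let $c(t)$ be a curve from $e$ of length $\ell$, with $\beta\ell<\pi/2$. The direction of $\rho(c(t)^{-1})\xi$ turns through a real angle of at most $\beta\ell$. Hence $\langle\rho(c(t)^{-1})\xi,\xi\rangle$ has positive real part, and the curve lies in $\Omega$. ∎

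## MAXIMALITY OF THE UNIQUENESS DOMAIN

In this section $\mathcal F$ consists exactly of the composition factors of $\mathfrak g_{\mathbb C}$. Their common kernel is the largest nilpotent ideal $\mathfrak n$. Let $\mathfrak l=\mathfrak g/\mathfrak n$, and let $q:G\to L$ be the corresponding quotient map. The group $L$ is simply connected and has reductive Lie algebra.

**Definition 3** The inner products of $\mathcal F$ are *adapted* if $\mathfrak l$ has an involutive automorphism $\theta$ such that $\rho(\theta u)=-\rho(u)^\dagger$ for all $\rho\in\mathcal F$. We then write $\mathfrak k$ and $\mathfrak p$ for the $+1$ and $-1$ eigenspaces of $\theta$, and define a norm on $\mathfrak k$ by

$$r(k)=\max_{\rho\in\mathcal F}\|\rho(k)\|.$$

Thus $r(k)$ is the spectral radius of the adjoint action of any lift of $k$ to $\mathfrak g$.

Adapted inner products exist when $\mathfrak g$ is reductive, with $\theta$ a Cartan involution. They also exist when $\mathfrak g$ is the Lie algebra of a real linear algebraic group. In that case $\mathfrak l$ acts on the sum of the real composition factors of $\mathfrak g$ as the Lie algebra of a reductive algebraic group. Such an algebra is closed under transposition for some inner product (Mostow, 1955). Take $\theta u=-u^{\mathrm T}$, complexify, and restrict to the irreducible summands.

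The next lemma is a case of the complex convexity theorem for crown domains (Gindikin and Krötz, 2002; see also Huckleberry, 2002). We include a direct proof, which uses Kostant's quadratic identity for highest weight vectors.

**Lemma 4** Let $\mathfrak h$ be a complex Lie algebra acting irreducibly on $V$ and closed under adjoints. Let $K\in\mathfrak h$ be skew-Hermitian, and suppose that $\operatorname{ad}K$ has spectral radius less than $\pi$ on $\mathfrak h$. Then, for every highest weight vector $\xi$, the function $\langle e^{tK}\xi,\xi\rangle$ has no zero on $[0,1]$. Its continuous argument, starting at $0$, has absolute value at most $t\|K\|$.

**Proof** Choose a basis $Z_a$ of $\mathfrak h$ consisting of Hermitian operators with $\operatorname{tr}(Z_aZ_b)=\delta_{ab}$. The operator $\sum_aZ_a\otimes Z_a$ commutes with $\mathfrak h$ on $V\otimes V$, and $\xi\otimes\xi$ spans a weight space. Hence, for some scalar $c$,

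$$\sum_aZ_a\xi\otimes Z_a\xi=c\,\xi\otimes\xi.\tag{14}$$

Let $|\xi|=1$ and $X=e^{tK}$, and suppose that $\varphi=\langle X\xi,\xi\rangle\ne0$. Define $A,A_0\in\mathfrak h$ by

$$\operatorname{tr}(AZ)=\langle XZ\xi,\xi\rangle/\varphi,\qquad\operatorname{tr}(A_0Z)=\langle Z\xi,\xi\rangle\qquad(Z\in\mathfrak h).$$

The operator $A_0$ is Hermitian and has Frobenius norm at most $1$. Applying the tensor products of the functionals $\langle X\,\cdot\,,\xi\rangle/\varphi$ and $\langle\,\cdot\,,\xi\rangle$ to Eq.(14) gives

$$\operatorname{tr}A^2=\operatorname{tr}(AA_0)=\operatorname{tr}A_0^2=c\ge0.\tag{15}$$

Write $A=P+Q$, with $P$ Hermitian and $Q$ skew-Hermitian. Then $\|P\|_{\mathrm F}^2-\|Q\|_{\mathrm F}^2=c\ge0$.

The map $\Theta Z=XZX^{-1}$ on $\mathfrak h$ commutes with $\dagger$. By the spectral assumption, $(I+\Theta)^{-1}$ is bounded uniformly for $t\in[0,1]$. We have $\partial_t\log\varphi=\operatorname{tr}(AK)$. The derivative of $\log\varphi$ under the variation $\xi\mapsto e^{\varepsilon Z}\xi$ is

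$$\operatorname{tr}(AZ)+\overline{\operatorname{tr}\big((\Theta A^\dagger)Z\big)}.\tag{16}$$

Consider an initial interval of $t$ on which $\varphi$ vanishes for no $\xi$. At a minimizer of $|\varphi|/|\xi|^2$, the real part of Eq.(16) gives $A+\Theta A^\dagger=2A_0$. The Hermitian part of this equation is $(I+\Theta)P=2A_0$. So $P$, and hence $A$, is uniformly bounded at the minimizers. The logarithm of the minimum therefore has a bounded right derivative in $t$, and the minimum cannot reach zero on $[0,1]$.

The argument of $\varphi$ is now a smooth function of $(t,\xi)$. At an extremum in $\xi$, the imaginary part of Eq.(16) gives $A=\Theta A^\dagger$. The skew-Hermitian part is $(I+\Theta)Q=0$, so $A$ is Hermitian. By Eq.(15), $\operatorname{tr}(A-A_0)^2=0$, and thus $A=A_0$. At every extremum we obtain

$$|\partial_t\arg\varphi|=|\langle K\xi,\xi\rangle|\le\|K\|.$$

This bounds the right derivatives of the maximum and the minimum of the argument, and the lemma follows. ∎

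**Theorem 2** Let $G$ be simply connected, and let $\Omega$ be defined by the composition factors of $\mathfrak g_{\mathbb C}$ with adapted inner products. Then:

(1) A point $x$ lies in $\Omega$ if and only if

$$q(x)=\exp(p)\exp(k)\exp(p)\quad\text{with }p\in\mathfrak p,\ k\in\mathfrak k,\ r(k)<\pi.\tag{17}$$

The pair $(p,k)$ is unique.

(2) If a connected open set $\Omega'$ strictly contains $\Omega$, there is no continuous map $\Lambda:\Omega'\times\Omega'\to\mathfrak g$ with $x\exp\Lambda(x,y)=y$ and $\Lambda(x,x)=0$.

**Proof** We abbreviate $\exp u$ to $e^u$. On $L$ put $x^\dagger=\theta(x)^{-1}$, so that $\rho(x^\dagger)=\rho(x)^\dagger$.

(1) The family $\mathcal F$ is a test family of $L$, and $\Omega$ is the preimage of its domain $\Omega_L$. Each cone $\mathcal C$ is invariant under $\rho(L)$, and

$$w(x^\dagger,\xi)=w(x,\xi),\qquad w(gxg^\dagger,\xi)=w(x,\rho(g^{-1})\xi).\tag{18}$$

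As $L$ is connected, $\Omega_L$ is invariant under $x\mapsto x^\dagger$ and $x\mapsto gxg^\dagger$.

Let $r(k)<\pi$. Lemma 4 applies to $K=-\rho(k)$, because $\mathfrak h$ is a quotient of $\mathfrak g_{\mathbb C}$. It shows that $e^{tk}\in\Omega_L$ for $0\le t\le1$. Hence $e^pe^ke^p\in\Omega_L$ for all $p\in\mathfrak p$.

Conversely, let $x\in\Omega_L$, and let $\gamma$ be the geodesic in $\Omega_L$ from $x^\dagger$ to $x$. Uniqueness in Proposition 1 gives $\gamma(1-t)^\dagger=\gamma(t)$. The midpoint is therefore fixed by $\dagger$, and so is the geodesic from $e$ to the midpoint. Thus $\gamma(1/2)=e^{2p}$ with $p\in\mathfrak p$. The geodesic $e^{-p}\gamma(t)e^{-p}$ lies in $\Omega_L$ and has the form $e^{(2t-1)k}$. Its symmetry gives $k\in\mathfrak k$, and Lemma 2(1) gives $r(k)<\pi$. Setting $t=1$ yields Eq.(17).

For any such decomposition, $e^pe^{(2t-1)k}e^p$ and $e^{2tp}$ are the two geodesics just used. They determine $p$ and $k$.

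(2) Suppose that $\Lambda$ exists. The set of pairs in $\Omega\times\Omega$ where $\Lambda(x,y)=\log_xy$ is nonempty and closed. It is open because $\log_xy$ is regular. So the two maps agree on $\Omega\times\Omega$.

We claim that $\operatorname{ad}\Lambda(x,y)$ never has the eigenvalue $2\pi i$. The map $\Lambda(x,\cdot)$ is continuous and injective. By invariance of domain its image is open, and $\exp$ is injective on that image. But if $\operatorname{ad}u$ has the eigenvalue $2\pi i$, the real part $v$ of an eigenvector satisfies $e^{\operatorname{ad}u}v=v$ and $[u,v]\ne0$. Then $\exp$ is constant along the nonconstant curve $e^{t\operatorname{ad}v}u$ through $u$. This proves the claim.

Choose $x\in\Omega'\cap\partial\Omega$ and points $x_n\in\Omega$ tending to $x$. Write $q(x_n)=e^{p_n}e^{k_n}e^{p_n}$ as in Eq.(17). We show that $r(k_n)\to\pi$. Otherwise $r(k_n)\le r_0<\pi$ along a subsequence. By compactness and Eq.(18), there is then $c>0$ with

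$$w(x_n,\xi)\ge c\,|e^{-\rho(p_n)}\xi|\qquad(\xi\in\mathcal C).$$

Since $x_n$ converges, the operators $e^{-\rho(p_n)}$ are bounded. The same argument for $x_n^{-1}$ bounds $e^{\rho(p_n)}$. As $\rho(p_n)$ is Hermitian, $p_n$ is bounded. Passing to the limit and using (1) gives $x\in\Omega$, a contradiction.

Choose a convergent sequence $y_n\to y$ in $G$ with $q(y_n)=q(x_n)^\dagger$. Then $y_n\in\Omega$, and $\log_{y_n}x_n$ projects to a conjugate of $2k_n$. Hence the real operator $\operatorname{ad}\Lambda(y_n,x_n)$ has the eigenvalue $2ir(k_n)$, which tends to $2\pi i$.

The points $y_ny^{-1}x$ also tend to $x$. For large $n$, join $x_n$ to $y_ny^{-1}x$ by a path $z_n(t)$ in $\Omega'$, chosen so that the paths shrink to $x$. Then $y_n^{-1}z_n(t)\to y^{-1}x$ uniformly, and $y_n^{-1}z_n(1)=y^{-1}x$.

Choose $\delta>0$ such that $e^\lambda$ is not an eigenvalue of $\operatorname{Ad}(y^{-1}x)$ whenever $0<|\lambda-2\pi i|\le\delta$. For large $n$, no eigenvalue of $\operatorname{ad}\Lambda(y_n,z_n(t))$ meets the circle $|\lambda-2\pi i|=\delta$. There is an eigenvalue inside the circle at $t=0$, so there is one at $t=1$. By the choice of $\delta$, the latter equals $2\pi i$. This contradicts the claim. ∎

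For compact $G$, Eq.(17) describes the exponentials of the vectors $k$ for which $\operatorname{ad}k$ has spectral radius less than $\pi$. For $SU(2)$ this is the open hemisphere, in agreement with (Kendall, 1990). For noncompact groups there is no restriction on $p$ or on the nilpotent component.

**Example 1** Let $G$ be the universal cover of the group of orientation-preserving affine maps $z\mapsto Az+b$ of $\mathbb R^N$, $N\ge2$. Here $\mathfrak l=\mathfrak{gl}(N,\mathbb R)$, $\theta u=-u^{\mathrm T}$, and $r(k)=2\|k\|_2$.

The matrices $e^pe^ke^p$ with $\|k\|_2<\pi/2$ are exactly those for which $A+A^{\mathrm T}$ is positive definite. Indeed, the matrices $e^k$ have this property, and congruence preserves it. Conversely, such an $A$ is congruent to $I+S$ with $S$ skew-symmetric, and hence to a rotation with all angles below $\pi/2$. Polar decomposition of the congruence factor gives the stated form.

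The covering map is injective on $\Omega$. For if $x,y\in\Omega$ have the same image, then $u=\log_xy$ satisfies $e^{\operatorname{ad}u}=I$. Lemma 2(1) gives $\operatorname{ad}u=0$, and the centre of $\mathfrak g$ is trivial.

Now let $x,y\in\Omega$ be arbitrary. If $\lambda$ is an eigenvalue of the real matrix $u=\log_xy$, then $\lambda-\bar\lambda$ is an eigenvalue of $\operatorname{ad}u$. So $|\operatorname{Im}\lambda|<\pi$, and $u$ is the principal matrix logarithm of $x^{-1}y$.

Consequently, *for any finite set of affine maps with $A+A^{\mathrm T}$ positive definite, Eq.(1) with principal logarithms has exactly one solution of the same kind*. The translations and condition numbers may be arbitrarily large.

For a second application, let $H$ be a simply connected complex semisimple group, and let $\mathfrak k_0\oplus\mathfrak p_0$ be a Cartan decomposition of a real form of its Lie algebra. Let $\sigma$ be the holomorphic involution of $H$ that extends the Cartan involution. Under the embedding $gH^\sigma\mapsto g\sigma(g)^{-1}$, the Riemannian symmetric space of the real form becomes $\exp\mathfrak p_0$. Its crown domain (Akhiezer and Gindikin, 1990) becomes

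$$\Xi=\{e^pe^ke^p:\ p\in\mathfrak p_0,\ k\in i\mathfrak p_0,\ r(k)<\pi\}.$$

**Corollary 2** Any two points of $\Xi$ are joined by exactly one geodesic in $\Xi$. For fixed weights, Cartan's centre of mass of $m$ points of $\exp\mathfrak p_0$ extends to a holomorphic map $\Xi^m\to\Xi$.

**Proof** Apply Theorem 2 to $H$, with $\mathfrak k=\mathfrak k_0+i\mathfrak p_0$ and $\mathfrak p=i\mathfrak k$. The map $\tau(x)=\sigma(x)^{-1}$ acts on Eq.(17) by $(p,k)\mapsto(-\sigma p,-\sigma k)$. It preserves $\Omega$, and its fixed set in $\Omega$ is $\Xi$. It takes geodesics to geodesics. Since Eq.(9) says that the average initial velocity of the geodesics to the data vanishes, it also takes means to means. By uniqueness, geodesics and means of points of $\Xi$ are fixed by $\tau$. The mean is holomorphic in the points. For points of $\exp\mathfrak p_0$, the Riemannian centre of mass solves Eq.(9), so it coincides with the mean. ∎

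**Remark 1** Maximality can fail for groups without adapted inner products. The map $\exp$ is a global diffeomorphism exactly when $G$ is solvable and each root has the form $\chi=(1+ic)\ell$, with $c\in\mathbb R$ and $\ell$ a real linear form (Dixmier, 1957). If some root is not real, then $\Omega\ne G$, although the logarithm is globally defined.

On these groups every compactly supported probability measure has a unique mean in all of $G$. This follows by the same induction, starting from vector groups. Let $y$ lie over the unique mean in $\bar G$. Then $\chi(f(y))=0$ for each root. By Eq.(10), the eigenvalues of $-\mathrm df_y$ are

$$\int\frac{\chi(u)}2\coth\frac{\chi(u)}2\,\mathrm d\mu(a),\qquad u=\log(y^{-1}a).$$

After division by $1+ic$ the integrand has positive real part, because $\operatorname{Re}\coth z$ has the sign of $\operatorname{Re}z$. Thus $\mathrm df_y$ is invertible, and Eq.(13) gives exactly one zero in the fibre.

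## CONVERGENCE CRITERIA

We return to an arbitrary test family. Write $x^*(\mu)$ for the zero in Theorem 1, and

$$\mathcal N_\mu(x)=x\exp\big[-(\mathrm df_\mu)_x^{-1}f_\mu(x)\big]$$

for the Newton step of Owren and Welfert (2000). The criterion of Wang and Li (2007) requires a small initial residual. For the mean, Theorem 1 allows us to start anywhere in $\Omega$, provided that we use continuation or damping.

**Theorem 3** Let $G$ be simply connected and let $Q\subset\Omega$ be compact.

(1) There is an integer $m_0$, depending on $Q$ but not on the measure or the initial point, with the following property. Let $\mu$ be a probability measure on $Q$, let $x_0\in Q$ and let $m\ge m_0$. Put $t_n=\min\{1,n/m\}$ and $\mu_n=(1-t_n)\delta_{x_0}+t_n\mu$. Then

$$x_{n+1}=\mathcal N_{\mu_{n+1}}(x_n)$$

is well defined in $\Omega$ and converges quadratically to $x^*(\mu)$.

(2) For each such $\mu$ and $x_0$ there is $h_0>0$ such that, for $0<h\le h_0$, the iteration $x_{n+1}=x_n\exp(hf_\mu(x_n))$ stays in $\Omega$ and converges linearly to $x^*(\mu)$.

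**Proof** (1) The probability measures $\nu$ on $Q$ form a compact metrizable space in the weak topology. The map $f_\nu$ and its derivatives depend continuously on $\nu$, uniformly on compact subsets of $\Omega$. A nondegenerate zero persists under perturbation, so uniqueness shows that $x^*(\nu)$ is continuous. By compactness, these zeros lie in a compact subset of $\Omega$. On balls of a fixed radius around them, $(\mathrm df_\nu)^{-1}$ and the first two derivatives of $f_\nu$ are uniformly bounded.

After shrinking this radius, $\|f_\nu(x)\|$ is uniformly comparable to $d(x,x^*(\nu))$ on these balls. For $x$ sufficiently close to $x^*(\nu)$, the Newton direction $v$ satisfies $\|v\|\le Cd(x,x^*(\nu))$ and

$$f_\nu(x\exp v)=\int_0^1\big[(\mathrm df_\nu)_{x\exp(tv)}-(\mathrm df_\nu)_x\big]v\,\mathrm dt=O(\|v\|^2).$$

Hence there are constants $K$ and $\delta>0$, independent of $\nu$ and with $K\delta\le1/2$, such that

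$$d(\mathcal N_\nu(x),x^*(\nu))\le Kd(x,x^*(\nu))^2\quad\text{whenever }d(x,x^*(\nu))\le\delta.\tag{19}$$

By uniform continuity, choose $m_0$ so that $d(x^*(\mu_n),x^*(\mu_{n+1}))\le\delta/2$ for all $n$, $\mu$, $x_0$ and $m\ge m_0$. We have $x_0=x^*(\mu_0)$. If $d(x_n,x^*(\mu_n))\le\delta/2$, then Eq.(19) applies with $\nu=\mu_{n+1}$ and gives the same bound at index $n+1$. So the iteration is well defined. For $n\ge m$ the measure is $\mu$, and Eq.(19) gives quadratic convergence.

(2) In the coordinates $x=x^*\exp y$, one step is

$$y\mapsto y+h\,\mathrm df_{x^*}y+O(h\|y\|^2).$$

By Theorem 1 and Lyapunov's theorem, there is an inner product for which $\mathrm df_{x^*}$ has negative definite symmetric part. On a fixed small ball of that inner product, each step with small $h$ multiplies the norm by at most $1-ch$, where $c>0$. The solution of Eq.(11) from $x_0$ enters the interior of this ball at a finite time. The iteration is Euler's method for Eq.(11), and it converges uniformly to that solution on bounded time intervals as $h\to0$. For small $h$ it therefore stays in $\Omega$, enters the ball, and converges linearly. ∎
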